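# Robust Quantity-Free Aggregation for Federated Learning: The Price of Ignoring Dataset Sizes under Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated server usually weights each update by the client's *quantity*, the size of its dataset. Malicious clients can forge quantities, while defenses that ignore quantities are believed to waste data. We determine how much such defenses must lose.

Suppose that $n$ clients with arbitrary quantities send $d$-dimensional updates with spherical Gaussian noise. An omniscient attacker replaces $m\ge1$ updates, at most a small constant fraction. We compare a server that sees only the updates with one that also knows every true quantity. Up to constant factors in the error and in $m$, the optimal worst-case ratio of their errors is $1$ for $d\ge3$, $\sqrt{\ln(e+n/m^2)}$ for $d=2$, and $1+(n/m^2)^{1/6}+\sqrt n\ln n/m^2$ for $d=1$. The last two formulas assume $m\ge\ln n$. In this model, verified quantities are therefore worth only constant factors whenever $d\ge3$ or $m\ge\sqrt n$.

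For $d\ge\max(3,m)$, the optimum is attained by a polynomial-time algorithm, FedQF. We also prove dimension-free guarantees for FedQF under non-Gaussian noise that is sufficiently spread over directions. For asymmetric noise the bound has an extra term, which we show is unavoidable.

## 1 Introduction

In federated learning (FL), a server trains a model from updates that clients compute on their own data. FedAvg [1] weights each update by the client's quantity. This is natural, because an average of $q$ independent gradients has variance proportional to $1/q$.

Quantities are self-reported, so a malicious client can amplify a poisoned update by claiming a large dataset [2, 3]. Yi et al. [3] classify defenses by how they treat these reports. **Quantity-ignorant** defenses discard them, **quantity-aware** defenses trust them, and **quantity-robust** defenses use them with safeguards. Their experiments show that standard quantity-ignorant defenses lose accuracy on imbalanced data, which motivates their quantity-robust rule FedRA.

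Is this loss caused by the missing information, or by the particular rules that were tested? We answer the question for spherical Gaussian updates. Our benchmark is a server that knows all true quantities and cannot be misled about them. For $n$ clients, $m$ malicious updates and dimension $d$, the price of ignoring quantities is

$$
\Pi=\Pi_d(n,m)=\begin{cases}1,& d\ge3,\\[2pt] \sqrt{\ln(e+n/m^2)},& d=2,\\[2pt] 1+(n/m^2)^{1/6}+\sqrt n\,\ln n/m^2,& d=1.\end{cases}\tag{1}
$$

This holds up to constant factors in the error and in $m$, when $m\ge1$ is at most a small constant fraction of $n$. For $d\le2$ we also assume $m\ge\ln n$.

For $d\ge3$, a single rule that never asks for quantities thus competes with the best informed rule on every quantity profile, at every such attack size. For $d\le2$, quantities carry information that the updates cannot replace. Its value falls as the attack grows, and becomes a constant factor at $m\asymp\sqrt n$.

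Our rules treat closeness to the current estimate as evidence of a large quantity. A tight group of malicious updates can then pose as a group of very large clients. We prevent this by refining the estimate from coarse scales to fine ones, and stopping while benign updates still hold almost all of the weight.

Our contributions are the following.

- We prove matching upper and lower bounds that establish (1) (Theorem 2 and Proposition 1).
- We give the polynomial-time rule FedQF. For Gaussian noise with an unknown per-sample covariance $\Sigma$ satisfying $\operatorname{tr}\Sigma\ge3\|\Sigma\|$, its squared error is, with probability at least $0.9$, of order at most
$$\frac{\operatorname{tr}\Sigma+m\|\Sigma\|}{\text{total quantity outside the }O(m)\text{ largest clients}}.$$
It needs no knowledge of the quantities or of $\Sigma$ (Theorem 1).
- The same theorem covers non-Gaussian noise satisfying a diffuseness condition, with an unavoidable extra term for asymmetry (Proposition 3). If the diffuseness parameter is known, $m$ need not be known (Corollary 1).

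The results are theoretical, and the constants are not optimized.

## 2 Related Works

### 2.1 Quantities in Federated Defenses

Krum [4] and the coordinate-wise median and trimmed mean [5] ignore quantities. Portnoy et al. [2] truncate reported quantities. Yi et al. [3] rescale pairwise distances by them, using the observation that benign updates with large quantities lie close together. We use that observation in reverse, to infer weights from distances.

Zhao et al. [6] analyze unequal known sample sizes when the malicious share of the data is bounded. Ng et al. [7] study minimax rates for private estimation from contaminated batches of unequal known sizes. Both use the sizes as input.

### 2.2 Mean Estimation with Unknown Variances

Without an attacker, our problem is a version of the common-mean problem of Neyman and Scott [8]. Chierichetti et al. [9] nearly match the known-variance rate for spherical Gaussians when $d=\Omega(\log n)$. Compton and Valiant [10] do so for $d\ge2$, up to polylogarithmic factors. In one dimension, they match the subset-of-signals lower bounds of Liang and Yuan [11] up to such factors. See also [12, 13, 14]. Diakonikolas et al. [15] treat arbitrary covariances in the subset-of-signals model.

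These are the closest earlier results, and they concern uncorrupted samples. To our knowledge, the cost of unknown variances under adversarial corruption has not been determined.

We borrow several ideas from them. Our balance tests are weighted multivariate versions of those in [10]. Combining a median with a mode appears in [12, 13], and reweighting around an improving estimate appears in [15]. Our one-dimensional lower bounds use two-variance mixtures, as in [11].

### 2.3 Robust Mean Estimation

For equal quantities, Tukey's median is statistically optimal [16], and spectral filtering removes the dimension from the corruption error in polynomial time [17]. We apply the semidefinite program of [18] to nonlinearly transformed updates. Its analysis adapts the truncation, minimax and Gaussian rounding arguments of [19, 20].

Our weights are those of Student-$t$ M-estimation [21]. Adaptation to $m$ follows Lepski's method [22]; see [23] for its use with unknown corruption levels.

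## 3 Problem Definition

Fix a round with $n$ clients, and let $\mu=\nabla F(w)\in\mathbb R^d$ be the population gradient. The benign update of client $i$ is $\mu+\xi_i$, where the $\xi_i$ are independent and centered.

A *profile* is any vector $q\in(0,\infty)^n$ of quantities. In formulas we relabel the clients so that $q_1\ge\dots\ge q_n$. A quantity-ignorant server does not know this order. We write

$$Q_j=\sum_{i>j}q_i .$$

In the **Gaussian model**, $\xi_i\sim\mathcal N(0,I_d/q_i)$. Quantities are real numbers, so an unknown noise level can be absorbed into them. Section 7.1 introduces a more general noise model.

A quantity-ignorant rule is a possibly randomized function of the received updates $g_1,\dots,g_n$. It may depend on $n,m,d$, but the same rule must serve all profiles.

Norms are Euclidean for vectors and spectral for matrices, unless stated otherwise. The letters $C,c$ denote positive absolute constants that may change between occurrences.

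## 4 Threat Model

**Attacker's Objective.** The attacker wants the aggregate to be far from $\mu$.

**Attacker's Knowledge.** It knows $\mu$, the profile, the aggregation rule and all benign updates.

**Attacker's Capability.** After seeing the updates, it chooses at most $m$ clients and replaces their updates arbitrarily. This attacker is stronger than the one in [3], and both servers in our comparison face it.

**Benchmark.** In the Gaussian model, let $\operatorname{err}(\mathcal A;q,m)$ be the infimum of all $\varepsilon$ such that $\Pr(\|\mathcal A-\mu\|>\varepsilon)\le0.1$ for every $\mu$ and every attack. Define

$$R(q,m)=\inf_{\mathcal A}\operatorname{err}(\mathcal A;q,m).$$

The infimum is taken separately for each profile. Hence $R(q,m)$ is the minimax error of a server with verified quantities.

## 5 Limits of Defenses in Quantity-imbalanced Scenarios

Both results in this section concern the Gaussian model.

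### 5.1 Quantity-ignorant Methods

Every quantity-ignorant rule loses the factor (1), even if the informed server faces a constant factor more attackers.

**Proposition 1.** *For every integer $K\ge1$ there is $c_K>0$ with the following property. If $d\ge1$ and $1\le m\le c_Kn$, then every quantity-ignorant rule $\mathcal A$ has a profile $q$ with $R(q,Km)<\infty$ and*

$$\operatorname{err}(\mathcal A;q,m)\ge c_K\,\Pi_d(n,m)\,R(q,Km).$$

The proof is in Appendix A.7.

### 5.2 Quantity-aware Methods

An attacker can erase the information held by the largest clients, even when their quantities are verified. To measure this, let $\rho(q,m)$ be the supremum of all $\varrho>0$ for which some $j\in\{0,\dots,n\}$ satisfies

$$\sum_{i\le j}\min(1,\varrho\sqrt{q_i})\le m,\qquad \varrho^2Q_j\le d.\tag{2}$$

The first condition says that the attacker can afford to hide a shift of order $\varrho$ in the first $j$ updates. The second says that the remaining updates cannot locate $\mu$ to that accuracy.

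For integer $m<n$, taking $j=m$ gives $\rho(q,m)\ge\sqrt{d/Q_m}$. For $m\ge n$, we have $\rho(q,m)=\infty$.

**Proposition 2.** *For every profile and every integer $m\ge0$, $R(q,m)\ge\rho(q,m)/40$.*

The proof is in Appendix A.5.

## 6 Methodology

FedQF consists of a proximity scorer and a spectral filter. An optional estimator removes the need to know $m$. The last subsection gives the tests used when $m>d$ or $d\le2$.

### 6.1 Proximity Scorer

For a scale $r>0$, define

$$p_r(x)=\frac{r^2}{r^2+\|x\|^2},\qquad Y_r(x)=\frac{rx}{r^2+\|x\|^2},\qquad S(\theta,r)=\sum_ip_r(g_i-\theta).$$

When $\theta$ is near $\mu$, the score $p_r(g_i-\theta)$ of a benign client behaves like a multiple of its quantity, capped at one. Malicious clients contribute at most $m$ to $S(\theta,r)$.

We alternate score-weighted averaging with shrinking $r$. We stop when the total score falls below a large multiple of the attack budget.

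### 6.2 Spectral Filter

At the final scale, each transformed update $Y_r(g_i-\theta)$ has norm at most $1/2$. Malicious vectors can still align with each other, whereas benign ones spread over many directions. We therefore remove a limited amount of weight so as to minimize the largest directional second moment.

Algorithm 1 uses absolute integer constants $A$ and $B$, which are fixed in Appendix A.3.

> **Algorithm 1: FedQF**
>
> **Input:** updates $g_1,\dots,g_n$ and an integer budget $\ell$. Set $k=A\ell$.
>
> 1. Find a smallest ball centered at an update that contains at least $n-\ell$ updates. Let $\theta$ be its center and $h$ its radius. If $h=0$, return $(\theta,0)$.
> 2. Set $r=1000h$. Let $h_0$ be the least nonzero distance between two updates.
> 3. While $S(\theta,r)\ge k$ and $r>h_0/n$, set
> $$\theta\leftarrow\frac{\sum_ip_r(g_i-\theta)\,g_i}{S(\theta,r)},\qquad\text{then}\qquad r\leftarrow0.9r.$$
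> 4. Repeat $\lceil3\ln k\rceil$ times:
>    - Set $y_i=Y_r(g_i-\theta)$.
>    - Minimize $\|\sum_ia_iy_iy_i^\top\|$, to within a factor $2$, over $a\in[0,1]^n$ with $\sum_i(1-a_i)\le B\ell$.
>    - Set $\theta\leftarrow\theta+r\sum_ia_iy_i/S(\theta,r)$.
> 5. Return $(\hat\mu,\hat r)=(\theta,r)$.

The algorithm computes pairwise distances, $O(\log(nh/h_0))$ weighted averages and $O(\log k)$ semidefinite programs. It thus uses a number of arithmetic operations polynomial in the input length.

### 6.3 Malicious Client Number Estimator

Suppose that the noise parameters $D$ and $\beta$ of Section 7.1 are known, but $m$ is not. For a failure probability $\gamma$, let $\ell_0=\lceil1+\beta+\ln(2/\gamma)\rceil$.

Run FedQF with each budget $\ell_j=2^j\ell_0$ satisfying $4A\ell_j<n$. Run $j$ gives an estimate $\hat\mu_j$ and the error certificate $\hat e_j$ of Theorem 1. Find the smallest $j$ for which one of the computed estimates lies within $2\hat e_{j'}$ of $\hat\mu_{j'}$ for every $j'\ge j$. Return that estimate.

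### 6.4 Balance Tests

Call $\theta$ **$b$-balanced** if, for all $t>0$ and all unit vectors $v$,

$$\sum_i\operatorname{sign}\langle v,g_i-\theta\rangle\sqrt{p_t(g_i-\theta)}\le C_1\Big(b+\frac db\,S(\theta,t)\Big).\tag{3}$$

For $d=1$ we add a median test and a mode test. With $H(x,t)=\#\{i:|g_i-x|\le t\}$, they are

$$\Big|\sum_i\operatorname{sign}(g_i-\theta)\Big|\le C_1(m+\sqrt n),\tag{4}$$

$$H(x,t)-H(\theta,t)\le C_1\Big(m+\sqrt{H(\theta,t)\ln n}\Big)\quad\text{for all }x\in\mathbb R,\ t>0.\tag{5}$$

For sufficiently large absolute constants $C_1$ and $C_2$, define the rule $\mathcal A^*$ as follows.

- If $d\ge3$ and $m\le d$, run FedQF with $\ell=m+3$.
- In all other cases with $d\ge2$, return any $C_2m$-balanced point.
- If $d=1$, return any $\Pi m$-balanced point satisfying (4) and (5).

If no such point exists, return $0$. We make no running-time claim for the last two cases.

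## 7 Theoretical Analysis

### 7.1 Definitions and Assumptions

**Definition 1** (Diffuse noise). A random vector $\xi$ is *$D$-diffuse* if, for all $r>0$ and all unit vectors $v$,

$$\mathbb E\langle v,Y_r(\xi)\rangle^2\le\frac1D\,\mathbb E\,p_r(\xi).$$

The parameter $D$ acts as an effective dimension.

**Lemma 1.**

1. *A nonzero Gaussian $\mathcal N(0,\Sigma)$ is $(\operatorname{tr}\Sigma/\|\Sigma\|)$-diffuse.*
2. *Let $\kappa\ge1$. Suppose $\mathbb E\|\xi\|^2\le s^2$, $\mathbb E\|\xi\|^{-8}\le(\kappa/s^2)^4$, and $\mathbb E\langle v,\xi\rangle^4\le(s^2/D_0)^2$ for all unit $v$. Then $\xi$ is $D_0/(2\kappa^2)$-diffuse.*
3. *A mixture of $D$-diffuse laws is $D$-diffuse.*

The proof is in Appendix A.2.

**Assumption 1** (Variance). The $\xi_i$ are independent, centered and atomless, and $\mathbb E\|\xi_i\|^2\le\sigma^2/q_i$.

**Assumption 2** (Spread). Every $\xi_i$ is $D$-diffuse, with $D\ge3$.

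The noise distributions may differ between clients in shape as well as scale. Set $\beta=0$ if every $\xi_i$ has the same law as $-\xi_i$, and $\beta=n/D$ otherwise.

### 7.2 FedQF Benefits from Quantities without Seeing Them

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $\ell\ge1+m+\beta$ be an integer, let $k=A\ell$, and assume $n>4k$. With probability at least $1-e^{-\ell}$, simultaneously for all attacks, FedQF satisfies*

$$\|\hat\mu-\mu\|\le\hat e:=C_3\,\hat r\sqrt{\frac{1+\beta+\ell/D}{k}}\le2C_3\,\sigma\sqrt{\frac{1+\beta+\ell/D}{Q_{4k}}},\tag{6}$$

*where $C_3$ is an absolute constant.*

The proof is in Appendix A.3. For $\xi_i\sim\mathcal N(0,\Sigma/q_i)$ with $\operatorname{tr}\Sigma\ge3\|\Sigma\|$, the squared error is at most

$$C\,\frac{\operatorname{tr}\Sigma+\ell\|\Sigma\|}{Q_{4A\ell}}.$$

For asymmetric noise, the condition $n>4k$ requires $D$ to exceed a large constant. If also $D\ge n$, asymmetry changes only the constants. For larger cohorts its cost is unavoidable.

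**Proposition 3.** *Let $d$ exceed a sufficiently large absolute constant, and let $n\ge320$. For every quantity-ignorant rule there is an instance satisfying Assumptions 1 and 2 with $D=cd$ such that, with no attack and with probability greater than $0.1$,*

$$\|\mathcal A-\mu\|^2\ge\frac{n}{128\,d}\cdot\frac{\sigma^2}{Q_j}\qquad\text{for all }j\le n/8.$$

The proof is in Appendix A.8. Theorem 1 also has two consequences for training, proved in Appendix A.4.

**Corollary 1** (Unknown number of attackers). *Suppose Assumptions 1 and 2 hold with known $D$ and $\beta$. Put $\ell=2(\ell_0+m)$ and assume $n>4A\ell$. With probability at least $1-\gamma$, the rule of Section 6.3 has squared error at most $C(1+\beta+\ell/D)\sigma^2/Q_{4A\ell}$.*

**Corollary 2** (Convergence). *Let $F$ be $L$-smooth and bounded below. Suppose the hypotheses of Theorem 1 hold in each round conditionally on the past, with $\mu=\nabla F(w_t)$ and profile $q^{(t)}$. If $w_{t+1}=w_t-\hat\mu_t/L$, then with probability at least $1-Te^{-\ell}$,*

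$$\frac1T\sum_{t<T}\|\nabla F(w_t)\|^2\le\frac{2L(F(w_0)-\inf F)}T+\frac CT\sum_{t<T}\frac{(1+\beta+\ell/D)\sigma^2}{Q^{(t)}_{4k}}.$$

### 7.3 The Price of Ignoring Quantities

Our main theorem matches Proposition 1.

**Theorem 2.** *There is an absolute integer constant $C_0$ such that the following holds in the Gaussian model. Let $m\ge1$, and assume $m\ge\ln n$ if $d\le2$. For every profile $q$, the quantity-ignorant rule $\mathcal A^*$ satisfies*

$$\operatorname{err}(\mathcal A^*;q,m)\le C_0\,\Pi_d(n,m)\,\rho(q,C_0m)\le40C_0\,\Pi_d(n,m)\,R(q,C_0m).$$

The proof is in Appendix A.6. The constant does not depend on the dimension, the number of clients or the imbalance of the profile. Since $\mathcal A^*$ reads no quantities, forging them has no effect on it.

## 8 Conclusion

We determined the value of verified quantities for aggregating spherical Gaussian updates under an omniscient attack, up to constant factors in the error and in the number of attackers. Their value is bounded when $d\ge3$ or $m\ge\sqrt n$. FedQF attains the optimum in polynomial time when $d\ge\max(3,m)$, and its error bound extends to diffuse non-Gaussian noise.

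We have not determined the best constant multiplying $m$, or the exact price when $d\le2$ and $m<\ln n$. Efficient aggregation for $m>d$ also remains open. In that range, statistical query lower bounds suggest that some loss is necessary even with equal quantities [24].

## A Theoretical Proofs

### A.1 Preliminaries

Let $\epsilon_i$ be independent uniform signs, and write $\mathfrak R(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}|\sum_i\epsilon_if(\xi_i)|$. We use three standard facts. They hold for independent $\xi_i$ that need not be identically distributed, with the usual separability conventions.

**(T1)** *Talagrand's inequality with symmetrization* [25]. If $|f|\le U$ and $\sum_i\mathbb Ef(\xi_i)^2\le V$ for all $f\in\mathcal F$, then with probability at least $1-e^{-x}$,

$$\sup_f\Big|\sum_i\big(f(\xi_i)-\mathbb Ef(\xi_i)\big)\Big|\le C\big(\mathfrak R(\mathcal F)+\sqrt{Vx}+Ux\big).$$

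**(T2)** *Contraction* [26, Theorem 4.12]. If $\varphi$ is $\lambda$-Lipschitz and $\varphi(0)=0$, then $\mathfrak R(\varphi\circ\mathcal F)\le2\lambda\,\mathfrak R(\mathcal F)$.

**(T3)** *VC bounds* [27, Theorem 2.6.7 and Corollary 2.2.8]. A class of VC-subgraph dimension $V\ge1$ with envelope $\bar f$ satisfies $\mathfrak R(\mathcal F)\le C(V\sum_i\mathbb E\bar f(\xi_i)^2)^{1/2}$. If subgraph membership is determined by the signs of boundedly many bounded-degree polynomials in $s$ parameters, then $V=O(s)$ [28].

Direct calculation gives

$$\|Y_r\|^2=p_r(1-p_r),\qquad r\nabla p_r=-2p_rY_r,\qquad r\nabla Y_r=J_r:=p_rI-2Y_rY_r^\top .$$

Thus $\|J_r\|\le p_r$, and unit directional derivatives of $J_r$ have norm at most $3p_r/r$. With $u=\|\Delta\|/r$, we obtain

$$e^{-u}p_r(x)\le p_r(x-\Delta)\le e^up_r(x).\tag{7}$$

For $u\le1/2$, Taylor's theorem then shows that $Z=Y_r(x-\Delta)-Y_r(x)$ satisfies

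$$\|Z\|\le2u\,p_r(x),\qquad\|Z+J_r(x)\Delta/r\|\le3u^2p_r(x).\tag{8}$$

Define $N(r)=\sum_i\mathbb Ep_r(\xi_i)$. It increases continuously from $0$ to $n$. The next lemma controls all scales at once, with no dependence on how many scales the profile spans.

**Lemma 2.** *Let $\Phi_r$ be $p_r$, $Y_r$ or $Y_rY_r^\top$, with the Frobenius norm in the last case. For every $K>0$,*

$$\mathbb E\sup_{r:N(r)\le K}\Big\|\sum_i\epsilon_i\Phi_r(\xi_i)\Big\|\le10\sqrt K.\tag{9}$$

*Let $\eta=10^{-4}$ and $x\ge1$. With probability at least $1-e^{-x}/2$, all three choices satisfy*

$$\Big\|\sum_i\big(\Phi_r(\xi_i)-\mathbb E\Phi_r(\xi_i)\big)\Big\|\le\frac\eta4N(r)+Cx\quad\text{for all }r>0.\tag{10}$$

*Proof.* Choose $T$ with $N(T)=K$. If $K\ge n$, take $T=\infty$ and $p_T\equiv1$. Condition on the $\xi_i$, order them by norm, and put $U_i=\xi_i/\|\xi_i\|$. For $r\le T$,

$$\Phi_r(\xi_i)=f_r(\|\xi_i\|)\sqrt{p_T(\xi_i)}\,H_i,$$

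where $H_i$ is $1$, $U_i$ or $U_iU_i^\top$, and has norm one.

The function $f_r$ is continuous with values in $[0,1]$, and $f_r(s)^2$ is a rational function of $s^2$ of degree at most four. So $f_r$ is constant or takes each value at most four times. Its total variation is therefore at most four. Summation by parts bounds the supremum in (9) by

$$5\max_j\Big\|\sum_{i\le j}\epsilon_i\sqrt{p_T(\xi_i)}\,H_i\Big\|.$$

Doob's $L^2$ inequality and Jensen's inequality now give (9).

For (10), fix a small $\zeta>0$. For each $j\ge0$, apply (T1) to the unit linear functionals of $\Phi_r$ over $\{r:N(r)\le K_j\}$, where $K_j=2^jx/\zeta$. Use confidence parameter $3\cdot2^jx$. Since $\|\Phi_r\|^2\le p_r$, the deviation is at most $C\sqrt\zeta K_j$.

The first $j$ with $N(r)\le K_j$ satisfies $K_j\le2N(r)+x/\zeta$. A small absolute $\zeta$ therefore gives (10). The total failure probability is at most $3\sum_je^{-3\cdot2^jx}\le e^{-x}/2$. ∎

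### A.2 Proof of Lemma 1

For part 1, diagonalize $\Sigma$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The matrix $\mathbb EY_rY_r^\top$ is diagonal. Using $z^{-2}=\int_0^\infty te^{-tz}dt$, its entries are

$$c_j=r^2\int_0^\infty te^{-tr^2}\frac{\lambda_j}{1+2t\lambda_j}\,\mathbb Ee^{-t\|\xi\|^2}\,dt.$$

Hence $c_1\ge c_j\ge c_1\lambda_j/\lambda_1$. Summing gives $c_1\operatorname{tr}\Sigma/\lambda_1\le\mathbb E\|Y_r\|^2\le\mathbb Ep_r$.

For part 2, the Cauchy–Schwarz and Jensen inequalities give

$$\mathbb E\frac{\langle v,\xi\rangle^2}{(r^2+\|\xi\|^2)^2}\le\frac{s^2}{D_0}\min\Big(\frac1{r^4},\frac{\kappa^2}{s^4}\Big)\le\frac{2\kappa^2}{D_0(r^2+s^2)}\le\frac{2\kappa^2}{D_0}\,\mathbb E\frac1{r^2+\|\xi\|^2}.$$

Part 3 holds because Definition 1 is linear in the law. ∎

### A.3 Proof of Theorem 1

The constant $A$ is chosen last, and no other constant depends on it. Write $\Delta=\theta-\mu$ and $u=\|\Delta\|/r$.

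**Step 1: the good event.** Let $\varphi$ be odd with $|\varphi(z)|\le|z|$. For every unit $v$,

$$\Big|\sum_i\mathbb E\,\varphi(\langle v,Y_r(\xi_i)\rangle)\Big|\le\sqrt{\beta N(r)}.\tag{11}$$

The left side vanishes for symmetric noise. Otherwise (11) follows from diffuseness and Cauchy–Schwarz.

Put $\bar N=\max(N(r),k/2)$ and apply (10) with $x=\ell$. For large $A$ and all $r$, we have $m\le\eta\bar N$ and

$$\Big|\sum_ip_r(\xi_i)-N(r)\Big|\le\eta\bar N,\qquad\Big\|\sum_iY_r(\xi_i)\Big\|\le\eta\bar N,\qquad\Big\|\sum_iY_r(\xi_i)Y_r(\xi_i)^\top\Big\|\le\big(\tfrac13+\eta\big)\bar N.\tag{12}$$

Next let $\tau=k(1+\beta+\ell/D)/\ell^2$, and let $\psi$ clip its argument to $[-\sqrt\tau,\sqrt\tau]$. We claim that with probability at least $1-2e^{-3\ell}$, for all unit $v$ and all $r$ with $N(r)\le2k$,

$$\sum_i\psi(\langle v,Y_r(\xi_i)\rangle)\le C_4\ell\sqrt\tau,\qquad\sum_i\psi(\langle v,Y_r(\xi_i)\rangle)^2\le C_4\ell\tau.\tag{13}$$

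Indeed, (9), (11), (T2) and diffuseness give the following bounds.

| | first sum | second sum |
|---|---|---|
| expectation | $\sqrt{2\beta k}$ | $2k/D$ |
| $\mathfrak R$ | $C\sqrt k$ | $C\sqrt{\tau k}$ |
| $V$ | $2k/D$ | $2\tau k/D$ |
| $U$ | $\sqrt\tau$ | $\tau$ |

Since $k/D\le\ell\tau$ and $(1+\beta)k\le\ell^2\tau$, (T1) with $x=3\ell$ proves (13). Set $B=\lceil7C_4\rceil+1$.

With probability at least $1-e^{-\ell}$, both (12) and (13) hold and the $\xi_i$ are distinct. The rest of the proof is deterministic.

**Step 2: local contraction.** Call $(\theta,r)$ *good* if $u\le0.01$ and $N:=N(r)\ge k/2$. At a good pair, (7) and (12) give

$$0.98N\le S:=S(\theta,r)\le1.02N.$$

By (12), the eigenvalues of $J=\sum_iJ_r(\xi_i)$ lie in $[(\frac13-3\eta)N,(1+\eta)N]$. Thus $\|I-J/S\|\le0.675$.

Put $Y_i=Y_r(\xi_i)$ and $Z_i=Y_r(\xi_i-\Delta)-Y_i$. By (8),

$$\Big\|\frac\Delta r+\frac1S\sum_iZ_i\Big\|\le0.675u+3.1u^2\le0.71u.\tag{14}$$

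**Step 3: initialization.** At least $n-2\ell$ uncorrupted clients satisfy $\|\xi_i-\Delta\|\le h$. In particular, $h>0$.

Suppose $s=\|\Delta\|>10h$. The map $Y_s$ is $1/s$-Lipschitz and $Y_s(\Delta)=\Delta/(2s)$. Therefore

$$\Big\langle\sum_iY_s(\xi_i),\frac\Delta s\Big\rangle\ge0.4(n-2\ell)-\ell>\eta n,$$

which contradicts (12). Hence $\|\Delta\|\le10h$.

For $r=1000h$, these clients have $p_r(\xi_i)\ge0.99$, so (12) gives $N(r)\ge k$. The initial pair is good.

**Step 4: shrinking the scale.** The weighted average in line 3 equals $\theta+r\sum_iY_r(g_i-\theta)/S$. Corrupting an update changes its summand by at most one in norm. By (12) and (14), the new error is at most

$$r\big(0.71u+(\eta N+m)/S\big)\le0.009r.$$

Also $N(0.9r)\ge0.81N(r)\ge0.81k/1.02\ge k/2$. So every pair visited is good.

The loop cannot end through the condition on $h_0$. At most one uncorrupted update lies at distance less than $h_0/2$ from $\theta$. Thus $r\le h_0/n$ would give $S\le m+2$, whereas a good pair has $S\ge0.49k$.

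The loop therefore ends with $S<k$, and

$$k/2\le N(\hat r)\le2k.$$

Put $z_i=\hat r^2q_i/\sigma^2$. Jensen's inequality gives $\sum_iz_i/(1+z_i)\le2k$. At most $4k$ of the $z_i$ are at least one, and the remaining ones sum to at most $4k$. Hence

$$\hat r^2\le4k\sigma^2/Q_{4k}.\tag{15}$$

**Step 5: a feasible filter.** Fix $r=\hat r$. Let $P\succeq0$ have trace one, and let $G\sim\mathcal N(0,P)$. A standard Gaussian has absolute value at least one with probability above $0.3$. So (13) gives

$$0.3\sum_i\min(Y_i^\top PY_i,\tau)\le\mathbb E_G\sum_i\min(\langle G,Y_i\rangle^2,\tau)\le\mathbb E(1+\|G\|^2)\,C_4\ell\tau=2C_4\ell\tau.$$

By the minimax theorem,

$$\min_{a\in[0,1]^n}\Big\{\Big\|\sum_ia_iY_iY_i^\top\Big\|+\tau\sum_i(1-a_i)\Big\}=\max_P\sum_i\min(Y_i^\top PY_i,\tau)\le7C_4\ell\tau.$$

Take a minimizer and set its corrupted coordinates to zero. The resulting vector $a^0$ is feasible in line 4, and $\|\sum_ia_i^0Y_iY_i^\top\|\le B\ell\tau$.

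**Step 6: filtered iterations.** For a family $X=(X_i)$ of vectors, write $\|X\|_a=\|\sum_ia_iX_iX_i^\top\|^{1/2}$. This is a seminorm. At a good pair, (8) and (12) give $\|Z_i\|\le2u$ and $\sum_i\|Z_i\|^2\le9u^2k$.

Let $a$ be the algorithm's weights, and let $a'$ be $a$ with its corrupted coordinates set to zero. Uncorrupted clients have $y_i=Y_i+Z_i$. Comparing $a$ with $a^0$ therefore yields

$$\max\big(\|y\|_a,\|Y\|_{a'}\big)\le\Gamma:=2\sqrt{B\ell\tau}+9u\sqrt k,\qquad\sum_i(1-a_i')\le2B\ell.$$

Now decompose

$$\sum_ia_iy_i-\sum_iZ_i=\sum_{i\text{ corrupted}}a_iy_i+\sum_ia_i'Y_i-\sum_i(1-a_i')Z_i.$$

The first term has norm at most $\sqrt m\,\Gamma$ by Cauchy–Schwarz. The third has norm at most $4B\ell u$.

For the second, fix a unit $v$. By (13), at most $C_4\ell$ indices have $|\langle v,Y_i\rangle|>\sqrt\tau$. Split each summand into its clipped part and its remainder, and apply Cauchy–Schwarz to the remainders. This gives

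$$\sum_ia_i'\langle v,Y_i\rangle\le C_4\ell\sqrt\tau+2B\ell\sqrt\tau+\sqrt{C_4\ell}\,\Gamma.$$

The three terms thus total at most $C(\ell\sqrt\tau+u\sqrt{\ell k})$. Put

$$\varepsilon=\frac{\ell\sqrt\tau}k=\sqrt{\frac{1+\beta+\ell/D}k}\le\sqrt{2/A}.$$

By (14) and $S\ge0.49k$, the next iterate satisfies

$$u_{\rm new}\le(0.71+C/\sqrt A)\,u+C\varepsilon.$$

For large $A$, this is at most $0.8u+C\varepsilon$, and also at most $0.01$. So the pair remains good.

After $\lceil3\ln k\rceil$ iterations, $u\le k^{-1/2}+5C\varepsilon\le C_3\varepsilon$. Together with (15), this proves (6). ∎

### A.4 Proofs of Corollaries 1 and 2

Let $j^*$ be the first index with $\ell_{j^*}\ge\ell_0+m$. Then $\ell_{j^*}\le2(\ell_0+m)$. With probability at least $1-2e^{-\ell_0}\ge1-\gamma$, (6) holds for every run $j\ge j^*$.

Among these runs, the estimate with the smallest certificate lies within $2\hat e_j$ of $\hat\mu_j$ for every $j\ge j^*$. The selected index is therefore at most $j^*$. The output is within $3\hat e_{j^*}$ of $\mu$, which proves Corollary 1.

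For Corollary 2, smoothness gives

$$F(w_{t+1})\le F(w_t)-\frac{\|\nabla F(w_t)\|^2}{2L}+\frac{\|\hat\mu_t-\nabla F(w_t)\|^2}{2L}.$$

Sum over $t$, and apply Theorem 1 with a union bound. ∎

### A.5 Proof of Proposition 2

Let $(\varrho,j)$ satisfy (2), and let $\|\mu\|\le\varrho/10$. Independently for each $i\le j$, maximally couple the benign update with a draw from $\mathcal N(0,I/q_i)$. They differ with probability at most $\varrho\sqrt{q_i}/10$.

Let $j_0$ count the indices $i\le j$ with $\varrho\sqrt{q_i}\ge1$. Among the other indices, the expected number of differences is at most $(m-j_0)/10$. By Markov's inequality, the attacker can make all the substitutions with probability at least $0.9$.

Let $P_\mu$ be the law of the fully substituted sample. Then

$$\int\Big(\frac{dP_\mu}{dP_0}\Big)^2dP_0=e^{\|\mu\|^2Q_j}\le e^{d/100}.$$

Draw $\mu$ uniformly from the ball of radius $\varrho/10$. Under $P_0$, any rule lands within $\varrho/40$ of $\mu$ with probability at most $4^{-d}$. By Cauchy–Schwarz, its average success probability under $P_\mu$ is at most $(e^{d/100}4^{-d})^{1/2}<0.51$.

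Against the actual attack, the success probability is therefore below $0.61$ for some $\mu$. ∎

### A.6 Proof of Theorem 2

The second inequality is Proposition 2. For the first, we may assume $n>C_0m$, since otherwise $\rho(q,C_0m)=\infty$.

If $d\ge3$ and $m\le d$, apply Theorem 1 with $\sigma^2=D=d$, $\beta=0$ and $\ell=m+3\le4m$. The error is at most $C\sqrt{d/Q_{16Am}}\le C\rho(q,16Am)$.

In the remaining cases the budget satisfies $b\ge\max(m,d)$. We show that $\mu$ passes the tests, and that every passing point is close to $\mu$.

**Step 1: uniform deviations.** Consider the functions

$$f(x)=\operatorname{sign}\langle v,x-\Delta\rangle\sqrt{p_t(x-\Delta)},\qquad\|v\|=1,\quad\|\Delta\|\le t.$$

Whether $y<f(x)$ depends only on the signs of $y$, $\langle v,x-\Delta\rangle$ and $y^2(t^2+\|x-\Delta\|^2)-t^2$. The VC-subgraph dimension is thus $O(d)$. By (7), the functions with $t\le T$ have envelope $\sqrt{e\,p_T}$.

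Apply (T3) and (T1) on $\{t:N(t)\le2^jb^2/d\}$, with confidence parameter $5\cdot2^jd$, for each $j\ge0$. The deviation is at most $C2^jb$. Hence, with probability at least $0.99$, every such $f$ satisfies

$$\Big|\sum_i\big(f(\xi_i)-\mathbb Ef(\xi_i)\big)\Big|\le C\big(b+dN(t)/b\big).\tag{16}$$

We also impose (10) with $x=5$. Together with (7), it gives

$$N(t)\le C\big(S(\mu,t)+m\big),\qquad S(\theta,t)\le C\big(N(t)+m\big)\quad\text{if }\|\theta-\mu\|\le t.$$

The attack changes the left side of (3) by at most $2m$. At $\Delta=0$, every expectation in (16) vanishes. So $\mu$ is $b$-balanced for large $C_1$.

**Step 2: the signal at a wrong point.** Let $\theta=\mu+\Delta$ be $b$-balanced, with $\delta=\|\Delta\|>0$. For $t\ge\delta$, put

$$x_i=\delta\sqrt{q_i},\qquad\bar x_i=\min(1,x_i),\qquad\omega_i=\min\big(1,t\sqrt{q_i/d}\big).$$

Take $v=-\Delta/\delta$ and $s=q_i^{-1/2}$. Then $\xi_i-\Delta=yv+\xi_\perp$, where $y\sim\mathcal N(\delta,s^2)$ is independent of $\xi_\perp$. If $\pi$ is the density of $y$, then

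$$\mathbb Ef(\xi_i)=\int_0^\infty\big(\pi(y)-\pi(-y)\big)\,\mathbb E\sqrt{p_t(yv+\xi_\perp)}\,dy.$$

The integrand is nonnegative. The interval $[\delta+s,\delta+2s]$ has $\pi$-mass at least $0.13$, and on it $\pi(-y)/\pi(y)\le e^{-2x_i}$. On the same interval, Jensen's inequality bounds the inner expectation below by $t/\sqrt{3t^2+9ds^2}\ge c\omega_i$.

Thus $\mathbb Ef(\xi_i)\ge c\bar x_i\omega_i$. Combining this with (3) and Step 1 gives

$$\sum_i\bar x_i\omega_i\le C_5\big(b+dN(t)/b\big)\qquad\text{for all }t\ge\delta,\tag{17}$$

where $C_5\ge1$ does not depend on $C_2$.

The three cases of (1) arise from the bounds

$$\mathbb Ep_t(\xi_i)\le\begin{cases}3\omega_i^2,&d\ge3,\\2\omega_i^2\ln(e/\omega_i^2),&d=2,\\2\omega_i,&d=1.\end{cases}\tag{18}$$

These are trivial when $\omega_i=1$, so suppose $\omega_i<1$. For $d\ge3$, use $\mathbb E\|\xi_i\|^{-2}=q_i/(d-2)$. For $d=2$, the expectation is $\int_0^\infty\omega_i^2e^{-z}/(\omega_i^2+z)\,dz$, and we split the integral at one. For $d=1$, bound the Gaussian density by its maximum and integrate $p_t$.

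**Step 3: the case $d\ge2$.** Put $\Lambda=\Pi^2$, $W(t)=\sum_i\omega_i^2$ and $W_*=b^2/(d\Lambda)$. In the cases under consideration, $d\Lambda\le6m$. Choose $C_2>30C_5$, so that $b>5C_5d\Lambda$.

We claim that

$$N(t)\le4\Lambda\max\big(W(t),W_*\big).\tag{19}$$

This is immediate if $d\ge3$ or $W_*\ge n$. Otherwise, (18) and concavity give $N\le2W\ln(en/W)$. The right side increases in $W$ on $(0,n]$, and $\ln(en/W_*)\le1+\ln\Lambda+\Lambda\le2\Lambda$. This proves (19).

At $t=\delta$ we have $\bar x_i\ge\omega_i$. If $W(\delta)\ge W_*$, then (17) and (19) would give

$$W(\delta)\le\frac{5C_5d\Lambda}b\,W(\delta)<W(\delta).$$

So $W(\delta)<W_*$. Moreover, whenever $t\ge\delta$ and $W(t)\le W_*$,

$$\sum_i\bar x_i\omega_i\le5C_5b.\tag{20}$$

If $n\le W_*$, take $t$ so large that every $\omega_i=1$. Then (20) gives $\delta\le\rho(q,5C_5b)$, with $j=n$ in (2).

Otherwise choose $t>\delta$ with $W(t)=W_*$, and put $\kappa=\delta\sqrt d/t$. Since $\bar x_i\ge\min(1,\kappa)\omega_i$, (20) forces $\kappa\le5C_5d\Lambda/b<1$. Let $j$ be the number of indices with $\omega_i=1$. Then

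$$\sum_{i\le j}\bar x_i\le5C_5b,\qquad\delta^2Q_j=\kappa^2\sum_{i>j}\omega_i^2\le25C_5^2\,d\Lambda.$$

Hence $\delta\le5C_5\Pi\,\rho(q,5C_5b)$. Since $b=C_2m$, this is the required bound.

**Step 4: the case $d=1$.** Here $b=\Pi m$. We impose two more events, each of probability at least $0.99$.

First, by (T1) and (T3), $\sum_i\operatorname{sign}(\xi_i-\Delta)$ is within $C\sqrt n$ of its mean for every $\Delta$. So $\mu$ passes (4), and every passing point satisfies

$$\sum_i\bar x_i\le C(m+\sqrt n).\tag{21}$$

Second, let $\nu$ be the sum of the laws of the benign updates. Every interval $I$ contains

$$\nu(I)\pm C\big(\sqrt{\nu(I)\ln n}+\ln n\big)$$

of them. To see this, cut the line into $n$ intervals of $\nu$-mass one, and apply Bernstein's inequality to their $O(n^2)$ consecutive unions.

Write $\nu_z=\nu([z-t,z+t])$, which is largest at $z=\mu$. Since $m\ge\ln n$, we have $\nu_\mu\le2H(\mu,t)+Cm$ and $H(\theta,t)\le2\nu_\mu+Cm$. It follows that $\mu$ passes (5), and that every passing point satisfies

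$$\nu_\mu-\nu_\theta\le C\big(m+\sqrt{\nu_\mu\ln n}\big)\qquad\text{for all }t>0.\tag{22}$$

If $m\ge\sqrt n$, then (21) already gives $\delta\le\rho(q,Cm)$. Assume now that $m<\sqrt n$, so that $\sum_i\bar x_i\le C\sqrt n$.

Use (22) with $t=\delta/(2\Pi)\le\delta/2$. Comparing Gaussian densities gives

$$\frac{\Pr(|\xi_i-\Delta|\le t)}{\Pr(|\xi_i|\le t)}\le e^{-x_i^2/2}\cosh(x_i^2/2)=\frac{1+e^{-x_i^2}}2.$$

Also $c\min(1,x_i/\Pi)\le\Pr(|\xi_i|\le t)\le\min(1,x_i/\Pi)$. With $E=\sum_{x_i\ge1}\min(1,x_i/\Pi)$, we obtain

$$\nu_\mu-\nu_\theta\ge cE,\qquad\nu_\mu\le E+C\sqrt n/\Pi.$$

Since $\Pi\ge\sqrt n\ln n/m^2$ and $m\ge\ln n$, (22) implies $E\le Cm$.

Finally use (17) at $t=\lambda\delta$, where $\lambda=b^2/\sqrt n\ge1$. By (18), $N(t)\le2\lambda\sum_i\bar x_i\le Cb^2$. Therefore

$$\sum_i\bar x_i\min(1,\lambda x_i)\le Cb.$$

Let $j=\#\{i:x_i\ge1/\lambda\}$. Then

$$\sum_{i\le j}\min(1,x_i/\Pi)\le E+\frac{Cb}\Pi\le Cm,\qquad\frac{\delta^2Q_j}{\Pi^2}\le\frac{Cb}{\lambda\Pi^2}=\frac{C\sqrt n}{m\Pi^3}\le C.$$

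Hence $\delta\le C\Pi\,\rho(q,Cm)$. In every case, the events used fail with total probability less than $0.1$. ∎

### A.7 Proof of Proposition 1

Put $M=C_0Km$. In every dimension,

$$R(q,Km)\le2C_0\,\rho(q,M).\tag{23}$$

For $d\ge3$ this follows from Theorem 2. For $d\le2$, the informed server appends independent $\mathcal N(0,1/q_i)$ coordinates to update $i$ and uses the three-dimensional rule. Replacing $d$ by $3$ in (2) increases $\rho$ by a factor of at most $\sqrt3$.

We will also use the implication

$$Q_0\ge4M^2q_1\quad\Longrightarrow\quad\rho(q,M)\le\sqrt{2d/Q_0}.\tag{24}$$

Indeed, a larger feasible $\varrho$ requires $Q_j<Q_0/2$. It also satisfies $\min(1,\varrho\sqrt{q_i})\ge q_i/\sqrt{q_1Q_0}$. The first sum in (2) would then exceed $\frac12\sqrt{Q_0/q_1}\ge M$.

**Bounded price.** Choose $c_K$ so that $M\le n/2$. For $q\equiv1$, (2) gives

$$\rho(q,m)\ge\max\big(\sqrt{d/n},\,m/n\big),\qquad\rho(q,M)\le\max\big(\sqrt{2d/n},\,2M/n\big).$$

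Proposition 2 and (23) prove the claim whenever $\Pi$ is bounded in terms of $K$. We may thus assume that $d\le2$ and that $n/m^2$ is sufficiently large in terms of $K$.

**Reduction to testing.** Draw the quantities independently from a fixed law, and make no attack. The updates are then independent with a common density $p(\cdot-\mu)$.

Suppose two priors on $\mu$ have supports more than $2\varepsilon$ apart, and induce sample laws at total variation distance at most $1/2$. Every rule then errs by more than $\varepsilon$ with average probability at least $1/4$. So any set of profiles of probability at least $0.9$ contains one with $\operatorname{err}(\mathcal A;q,m)\ge\varepsilon$.

Let $\mathcal I=\int\|\nabla p\|^2/p$. We have $\int(\sqrt{p(\cdot-\mu)}-\sqrt p)^2\le\|\mu\|^2\mathcal I/4$. Two point priors therefore give $\varepsilon=\frac13(n\mathcal I)^{-1/2}$.

**Dimension two.** The construction follows the logarithmic example showing that Hardy's inequality fails in the plane. Let $J$ be the largest integer with $4^J\le n/(10M^2)$. Draw $q=4^j$ with probability proportional to $j4^{-j}$, for $1\le j\le J$.

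Then $\mathbb Eq\asymp J^2$. Chebyshev's inequality gives $Q_0\ge n\mathbb Eq/2$ with probability at least $0.9$. For these profiles, (23) and (24) give $R(q,Km)\le C/(J\sqrt n)$.

Up to a normalizing factor of order one,

$$p(x)=\sum_{j\le J}j\,e^{-4^j\|x\|^2/2}.$$

Consider the annuli $2^{-l-1}<\|x\|\le2^{-l}$ for $1\le l<J$, and the disc $\|x\|\le2^{-l}$ for $l=J$. On region $l$ we have $p\ge cl^2$ and $\|\nabla p\|\le Cl2^l$. Its area is $O(4^{-l})$, so it contributes $O(1)$ to $\mathcal I$.

By Cauchy–Schwarz, the region $\|x\|>1/2$ contributes at most

$$C\sum_jj16^j\int_{\|x\|>1/2}\|x\|^2e^{-4^j\|x\|^2/2}\,dx=O(1).$$

Thus $\mathcal I\le CJ$, and the ratio of errors is at least $c\sqrt J\ge c_K\Pi$.

**Dimension one.** Draw $q=1$ with probability $\alpha=h/n\le1/2$, and $q=s^{-2}\le1$ otherwise. Let $\phi_s$ be the $\mathcal N(0,s^2)$ density, so that $p=\alpha\phi_1+(1-\alpha)\phi_s$. If $h\ge100$, then with probability at least $0.9$, at least $h/2$ clients have quantity one. We use two choices of $h$ and $s$.

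*First choice.* Take $h=100M^2$ and $s=\alpha^{-2/3}$. Since $\phi_1\le s\phi_s$,

$$\mathcal I\le2s^{-2}+4\alpha^2s=6\alpha^{4/3}.$$

By (23) and (24), $R(q,Km)\le C/\sqrt h$. The ratio of errors is at least $c\alpha^{-1/6}\ge c_K(n/m^2)^{1/6}$.

If $100M>n^{0.23}$, this term dominates $\Pi$ up to a factor depending on $K$, and we are done.

*Second choice.* Otherwise take

$$h=100M\le n^{0.23},\qquad s=\frac{n\ln n}{150h^2},\qquad w=\frac s{20\sqrt n}.$$

At least $M+1$ quantities equal one, so $\rho(q,M)\le1$ and $R(q,Km)\le C$.

Use the uniform priors on $[w,2w]$ and $[-2w,-w]$. Let $\mu,\mu'$ be independent draws from one of them, and put $\zeta=e^{-(\mu-\mu')^2/4}$. Expand

$$\int\frac{p(x-\mu)\,p(x-\mu')}{\phi_s(x)}\,dx$$

into four Gaussian integrals. The three with a factor $\phi_s$ in the numerator are each at most $e^{\mu\mu'/s^2}\le e^{1/(100n)}$. The fourth has weight $\alpha^2$. It is at most $3s\zeta$, because $s\ge2$ and $|\mu|,|\mu'|\le s$.

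Since $3n\alpha^2s=(\ln n)/50$, the sample law $\bar P$ under either prior satisfies

$$1+\chi^2(\bar P\,\|\,\phi_s^{\otimes n})\le e^{0.01}\,\mathbb En^{\zeta/50}\le e^{0.01}\big(1+n^{0.02}\,\mathbb E\zeta\big)\le e^{0.01}\big(1+4n^{0.02}/w\big).$$

Here $w\ge cn^{0.04}$ and $n$ is large. So the two sample laws are within total variation distance $1/2$. The error is at least $w/2\ge c_K\sqrt n\ln n/m^2$.

The larger of the two ratios is at least $c_K\Pi$. ∎

### A.8 Proof of Proposition 3

Fix a vector $a$ with $\|a\|=1/(4\sqrt n)$, and let $\mu=\pm a$. Generate each client independently as follows.

- With probability $1/3$, its quantity is $n$ and its update has law $\mathcal N(\mu,I/n)$.
- Otherwise, its quantity is $1$ and its update has law $\frac12\mathcal N(-\mu,I/n)+\frac12\mathcal N(3\mu,I)$.

Each update has mean $\mu$, and Assumption 1 holds with $\sigma^2=d$.

Every component of the noise has the form $\mathcal N(z,s^2I)$ with $\|z\|\le s$. Its second moment is at most $(d+1)s^2$, and its directional fourth moments are at most $10s^4$. Shifting a centered Gaussian cannot increase the mass of a centered ball, so

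$$\mathbb E\|\xi\|^{-8}\le\frac{s^{-8}}{(d-2)(d-4)(d-6)(d-8)}.$$

Lemma 1 therefore gives Assumption 2 with $D=cd$.

Averaged over the quantity, an update has law

$$\tfrac13\big[\mathcal N(a,I/n)+\mathcal N(-a,I/n)+\mathcal N(3\mu,I)\big].$$

By convexity, the two sample laws have Kullback–Leibler divergence at most $6n\|a\|^2=3/8$. By Pinsker's inequality, their total variation distance is below $1/2$. Every rule thus has squared error at least $1/(16n)$ with average probability at least $1/4$.

By Chebyshev's inequality, at least $n/4$ clients have quantity $n$ with probability at least $0.9$. So for some such profile and some sign, the error probability exceeds $0.1$. For that profile, $Q_j\ge n^2/8$ whenever $j\le n/8$, and hence

$$\frac1{16n}\ge\frac n{128\,d}\cdot\frac{\sigma^2}{Q_j}.\qquad∎$$
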